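# Guidance by the Best Policy Can Pool a Population, Resetting Cannot: Tight Worst-Case Speedups for Smooth Policy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

In population-guided policy search, $N$ learners run in parallel and only the best one is heard. We show that this is enough to use the information held by all of them. For a smooth, possibly nonconcave return, a variant of the P3S scheme of Jung, Park and Sung improves on the previous best policy, away from stationary points, whenever some convex combination of the learners' gradient estimates is accurate and has bounded dispersion. No single estimate has to be accurate, and the combination is never computed.

Let $L$ be the smoothness, $\Delta$ the initial gap and $\sigma^2$ the gradient variance, and let $K=L\Delta/\varepsilon^2$ exceed an absolute constant. With $R$ selection rounds, reaching an $\varepsilon$-stationary policy takes
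$$\Theta\Big(K+\frac{K\sigma^2/\varepsilon^2}{\min\{N,\,1+R/K\}}\Big)$$
stochastic gradients per learner. Resetting schemes, which overwrite a learner's entire state, need $\Theta(K+K\sigma^2/\varepsilon^2)$ for every $N$ and $R$, as a single learner does. These bounds are worst-case over all dimensions and do not count return evaluations. For finite discounted MDPs with bounded distribution mismatch, a log-barrier variant converges to the global optimum, up to a regularization bias and the error of the best convex combination of the critics.

## 1 Introduction

There are two common ways to use the best member of a population in reinforcement learning (RL). Population-based training (PBT) copies it over weaker members (Jaderberg et al., 2017). Population-guided parallel policy search (P3S) lets every learner keep its own critic and penalizes the distance from its policy to the best policy (Jung et al., 2020). In the experiments of Jung et al., the second method usually does better.

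Their improvement theorem does not explain this. It assumes exact critics and a best policy that is advantageous at every state. With exact critics, one learner already improves monotonically. The theorem thus leaves open what a population gains, and whether resetting could gain as much.

Any gain is less obvious than it is for gradient averaging. The chief chooses by return, so it may choose the same learner repeatedly, and the losers' estimates are never transmitted. We prove three results.

1. **Guidance reaches the convex hull.** For smooth returns, a guided population progresses whenever some convex combination of its gradient estimates is accurate and not too dispersed (Theorem 1). With an exact or sufficiently accurate chief, this gives a linear speedup in the number of reliable learners, even if most learners are corrupted (Corollary 1).
2. **A global version holds in finite MDPs.** With a log barrier and bounded distribution mismatch, the final error is governed by the best convex combination of the critics' errors (Theorem 2).
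3. **The speedup is optimal, and resetting has none.** We determine the dimension-free, worst-case gradient complexity of both families up to absolute constants, for every population size and number of selection rounds (Theorem 3). The lower bounds hold even if the chief knows the objective.

## 2 Background and Related Works

**Population-Based Training** Besides PBT and P3S, recent work uses populations for large-scale control (Shitanda et al., 2026) and for language model post-training (Xu et al., 2026). Our lower bound formalizes an old intuition from genetics: without recombination, discoveries made in different lineages compete instead of accumulating (Fisher, 1930; Muller, 1932).

**Following the Best Learner** The closest theory is that of leader stochastic gradient descent (Teng et al., 2019). Its strongly convex rate equals that of one worker and does not improve with $N$. He et al. (2024) analyze a decentralized version that also averages parameters explicitly. Explicit averaging is known to give a linear speedup (Dekel et al., 2012). We know of no earlier worst-case linear speedup for a scheme that follows the exactly best learner.

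**Greedy Aggregation** The observation that the best of several small steps is as good as their weighted average comes from greedy approximation (Jones, 1992; Barron, 1993). Brukhim et al. (2022) apply boosting to RL, Cheng et al. (2020) combine several expert policies, and Xie et al. (2019) use objective values to filter faulty gradients. These methods form a combination explicitly. Our chief only names a winner. The log barrier in Theorem 2 follows Agarwal et al. (2021).

**Lower Bounds** One learner needs $\Theta(K+K\sigma^2/\varepsilon^2)$ stochastic gradients (Ghadimi & Lan, 2013; Arjevani et al., 2023). Our construction adapts the chains of Carmon et al. (2020), their probabilistic version by Arjevani et al., and the dependency-graph view of Woodworth et al. (2018). On one such chain resetting does help, because a lucky learner can be copied. We use many independent chains and treat the chief's decisions as help bits, in the spirit of Nisan et al. (1999).

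## 3 Population-Guided Search on a Sphere

Let $J(\phi)$ be the expected return of the policy with parameter $\phi\in\mathbb R^m$. Learning starts at $\phi=0$.

**Assumption 1.** $\nabla J$ is $L$-Lipschitz and $\sup J-J(0)\le\Delta$.

Fix an accuracy $\varepsilon>0$ and an integer $q\ge1$. Set
$$r=\frac{\varepsilon}{10L},\qquad \beta=2000\,q\varepsilon,\qquad k=10^4q .$$
The constants are not optimized.

Learning proceeds in periods. A period starts from the previous best parameter $\phi$, which we call its center. Learner $i$ forms a private estimate $g_i$ of $\nabla J(\phi)$ and keeps it throughout the period.

A candidate is a unit vector $u\in\mathbb R^{m+1}$. It represents the policy $\phi+r\bar u$, where $\bar u$ consists of the first $m$ coordinates. Vectors in $\mathbb R^m$ are padded with a zero when necessary. The incumbent $u$ starts at $(0,\dots,0,1)$, which represents $\phi$. The following round is then repeated $k$ times.

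1. Each learner minimizes its linearized augmented loss on the sphere:
$$u^i=\arg\min_{\|u'\|=1}\Big[-\langle g_i,u'\rangle+\frac\beta2\|u'-u\|^2\Big]=\frac{\beta u+g_i}{\|\beta u+g_i\|}.\tag{1}$$
If the denominator vanishes, it takes $u^i=u$.
2. Among $u,u^1,\dots,u^N$, the chief picks a candidate whose return is within $\zeta$ of the largest. That candidate is broadcast and becomes the incumbent.

The last incumbent gives the next center $\phi^{new}$. The case $\zeta=0$ is exact selection with arbitrary tie-breaking.

The scheme keeps three features of P3S: private estimates, a penalty toward the best policy, and a prescribed search radius. It differs by linearizing the loss and by selecting several times for each batch of data.

### 3.1 Theoretical Guarantee of Improvement from the Convex Hull

**Assumption 2.** There are weights $w_i\ge0$ summing to one such that
$$\Big\|\sum_iw_ig_i-\nabla J(\phi)\Big\|\le\frac{\varepsilon}{10},\qquad \sum_iw_i\|g_i-\nabla J(\phi)\|^2\le q\varepsilon^2 .$$

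The weights are unknown to the scheme and may change between periods. Every individual error may be $\sqrt q\,\varepsilon$, far larger than the gradient. Learners with zero weight are unrestricted.

**Theorem 1.** *Let Assumption 1 hold and let $\zeta\le\varepsilon^2/(10^7Lq)$. Every period satisfies $J(\phi^{new})\ge J(\phi)-k\zeta$. If Assumption 2 also holds and $\|\nabla J(\phi)\|\ge\varepsilon$, then*
$$J(\phi^{new})\ge J(\phi)+\frac{\varepsilon^2}{20L}-k\zeta .$$

*Proof.* See Appendix A. ∎

With exact selection, the return therefore never decreases. Under Assumption 2, the gain has the order guaranteed for a step along an exact gradient of norm $\varepsilon$.

The sphere has two roles. It prevents a run of wins by one noisy learner from carrying the search to a region where the other estimates are obsolete. It also makes each proposal linear in $g_i$ to first order, which projection onto a ball would not do at the boundary.

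### 3.2 Implementation with Stochastic Gradients

**Corollary 1.** *Let Assumption 1 hold, with $\zeta$ as in Theorem 1. Suppose that $q$ of the learners draw independent unbiased stochastic gradients with variances at most $\sigma_i^2$, and that the others use arbitrary vectors. Put $\bar\sigma^2=(\sum_i\sigma_i^{-2})^{-1}$, where the sum is over the $q$ reliable learners.*

*Run $\lceil250K\rceil$ periods, where $K=L\Delta/\varepsilon^2$. In each, let every reliable $g_i$ be the mean of $B=\lceil400\bar\sigma^2/\varepsilon^2\rceil$ fresh gradients. Then the center of a uniformly random period satisfies $\|\nabla J\|\le\varepsilon$ with probability at least $4/5$.*

*Proof.* See Appendix A. ∎

For $N$ identical learners we have $\bar\sigma^2=\sigma^2/N$, which is a linear speedup. In general the scheme matches inverse-variance weighting up to constants. It needs $q$ and $\bar\sigma$, but it does not need to know which learners are reliable.

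If episodic returns are bounded, Hoeffding's inequality makes all $R$ selections $\zeta$-accurate with high probability using $O(\zeta^{-2}\log(NR))$ episodes per candidate. This cost does not depend on $\sigma$ or $m$. It can still be large, and it is not included in our gradient counts.

### 3.3 Global Optimality in Finite MDPs

Consider a finite MDP with $A\ge2$ actions, rewards in $[0,1]$, horizon $H=1/(1-\gamma)$ and start distribution $\mu$. Let $d^\pi$ be the normalized discounted state occupancy, and let $\pi^*$ be an optimal policy with return $J^*$.

**Assumption 3.** $d^{\pi^*}\le D\,d^\pi$ for every policy $\pi$.

This holds with $D=H\|d^{\pi^*}/\mu\|_\infty$ whenever that number is finite.

Choose $\tau\in(0,1]$ with $\tau A\iota\le1$, where $\iota=\log(3H/\tau)$. Let $\psi(p)=\sum_a\log(Ap_a)\le0$. Adding $\tau\psi(\pi(s))$ to the reward at each visited state gives the soft value $V^\pi_\tau$ and the soft return $F(\pi)=\mathbb E_\mu V^\pi_\tau\le J(\pi)$. Let $Q_\tau^\pi(s,a)$ be the immediate reward plus $\gamma\,\mathbb E V^\pi_\tau(s')$.

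All learners start from the uniform policy $\pi_0$. In round $t$, learner $i$ has a policy $\pi_t^i$ and an arbitrary critic $Q^i_t$ with values in $[-H,H]$. Given the best policy $\pi_t$, every learner computes
$$\pi^i_{t+1}(s)=\arg\max_p\Big[\langle Q_t^i(s,\cdot),p\rangle+\tau\psi(p)-\frac\beta2\|p-\pi_t(s)\|^2\Big],\tag{2}$$
where $p$ ranges over action distributions. The chief takes as $\pi_{t+1}$ one of these policies whose soft return is within $\zeta$ of the largest. The error of the population is
$$e_t=\min_{w\ge0,\ \sum_i w_i=1}\Big\|\sum_iw_i\big(Q^i_t-Q_\tau^{\pi^i_t}\big)\Big\|_{\pi_t},\qquad \|X\|_\pi^2=\sum_{s,a}d^\pi(s)X(s,a)^2 .$$

**Theorem 2.** *Under Assumption 3, let $\beta=300A^4H^4D/\tau^3$, $\kappa=\tau/(\beta D)$ and $\zeta\le\kappa\tau H$. Then*
$$F(\pi_{t+1})-F(\pi_t)\ge\kappa\Big(J^*-F(\pi_t)-\frac{HDe_t^2}{\tau}-4\tau AH\iota\Big).\tag{3}$$
*In particular, if $e_t\le\bar e$ for all $t$, then*
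$$J^*-J(\pi_t)\le H\exp(-\kappa t)+\frac{HD\bar e^2}{\tau}+4\tau AH\iota .$$

*Proof.* See Appendix B. ∎

The soft return rises until the gap reaches the error floor, without any statewise assumption on the best policy. When $\tau=\bar e\sqrt{D/A}$ is admissible, the floor is $O(H\sqrt{AD}\,\bar e\,\iota)$. Opposite biases of different critics cancel in $e_t$, and corrupted critics receive zero weight.

This property can fail without the barrier. Appendix B.3 gives an example with the KL penalty and the plain return.

## 4 Comparison with Other Parallel Learning Schemes

We now compare whole families of schemes. A problem consists of a function $J$ satisfying Assumption 1 and an unbiased gradient oracle with variance at most $\sigma^2$.

There are $T$ steps. In each step, each of $N$ learners queries the oracle at a point computed from its state by an arbitrary randomized rule. At times of its choice, a chief holds at most $R$ rounds of one of the following two kinds.

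1. **Guidance.** The chief names at most one learner, whose message is sent to everyone.
2. **Resetting.** The chief replaces the entire state of each learner by a copy of the state of some learner, possibly itself.

The chief communicates only these decisions. At the end it names a learner, which outputs $\hat\phi$.

Let $T_{\rm guide}$ and $T_{\rm reset}$ be the least $T$ for which some scheme of the given kind achieves $\Pr(\|\nabla J(\hat\phi)\|\le\varepsilon)\ge3/4$ on every problem in every dimension.

**Theorem 3.** *There is an absolute constant $K_0$ such that, for all $K=L\Delta/\varepsilon^2\ge K_0$, $\sigma>0$, $N\ge1$ and $R\ge0$,*
$$T_{\rm guide}=\Theta\Big(K+\frac{K\sigma^2/\varepsilon^2}{\min\{N,\,1+R/K\}}\Big),\qquad T_{\rm reset}=\Theta\Big(K+\frac{K\sigma^2}{\varepsilon^2}\Big),$$
*with absolute implied constants.*

*The lower bounds allow unlimited messages and a chief that knows $J$ and all states. They hold in a dimension polynomial in $N,R,T,K$. The upper bound for guidance is attained by the scheme of Section 3 with exact selection when $R\ge3\cdot10^6K$, and by a single learner otherwise.*

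*Proof.* See Appendix C. ∎

Thus $\Theta(NK)$ selections make guidance as sample-efficient as averaging all $N$ gradients at every step. In contrast, no selection rule, resetting period or hyperparameter mutation gives resetting more than a constant worst-case speedup.

What separates the two families is whether a learner can combine what it receives with what it already knows. The resetting bound covers PBT that copies complete checkpoints. It does not cover a hybrid that copies the policy but retains the critic. It also does not cover information passed through a replay buffer that the learners fill online, since our learners draw from a fixed common source.

The hard instance can be read as a one-step task with a continuous action and noisy action gradients. It is not a finite MDP.

## 5 Conclusion

Selecting the best of several softly guided proposals gives a population access to the convex hull of its private estimates. For smooth stochastic problems with accurate selection, this yields the optimal worst-case tradeoff between gradient samples and selection rounds. Resetting entire states yields no worst-case speedup. With a log barrier and bounded mismatch, the same mechanism gives a global guarantee in finite MDPs. These results concern the variants defined here, and we make no claim about the neural P3S-TD3 implementation.

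## Appendix A. Proof of Theorem 1

### A.1. A Preliminary Step

**Lemma 1.** *Let $u$ be a unit vector and $P=I-uu^\top$. For any $z$, let $u'=(u+z)/\|u+z\|$, with $u'=u$ if $u+z=0$. Then $\|u'-u\|\le2\|z\|$ and $\|u'-u-Pz\|\le3\|z\|^2$.*

*Proof.* We have $u'-u=z-(\|u+z\|-1)u'$ and $|\|u+z\|-1|\le\|z\|$. This gives the first bound.

The number $\|Pu'\|$ equals the distance from $u$ to the line spanned by $u'$. That line contains $u+z$, so $\|Pu'\|\le\|z\|$. Hence $\|P(u'-u)-Pz\|\le\|z\|^2$. The component of $u'-u$ along $u$ has length $\|u'-u\|^2/2\le2\|z\|^2$. ∎

### A.2. Proof of Theorem 1

The incumbent is always a candidate, so each round loses at most $\zeta$. This proves the first claim.

For the second, write $a=\nabla J(\phi)$, $\alpha=\|a\|\ge\varepsilon$ and $f(u)=J(\phi+r\bar u)-J(\phi)$. It suffices to show that some incumbent has $f(u)\ge r\varepsilon/2=\varepsilon^2/(20L)$. By smoothness,
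$$|f(u)-r\langle a,u\rangle|\le Lr^2/2=r\varepsilon/20.\tag{4}$$

*Case 1: $\alpha>\beta/50=40q\varepsilon$.* By Assumption 2, some learner has $\|g_i-a\|\le\sqrt q\,\varepsilon\le\alpha/40$. Its first proposal satisfies
$$\langle a,u^i\rangle\ge\frac{\langle a,g_i\rangle}{\beta+\|g_i\|}\ge\frac{0.975\alpha^2}{52\alpha}\ge0.75\varepsilon .$$
By (4), the incumbent after one round has $f\ge0.7r\varepsilon-\zeta\ge r\varepsilon/2$.

*Case 2: $\alpha\le\beta/50$.* Suppose the incumbent has $0\le f(u)<r\varepsilon/2$. By (4), $|\langle a,u\rangle|\le0.55\alpha$, so $\|Pa\|\ge0.8\alpha$.

Put $a'=\nabla J(\phi+r\bar u)$ and $\bar g=\sum_iw_ig_i$. Both lie within $\alpha/10$ of $a$. Therefore
$$\langle a',P\bar g\rangle\ge\|Pa\|^2-0.2\alpha\|Pa\|-0.01\alpha^2\ge0.47\alpha^2 .$$
Smoothness and Lemma 1 with $z=g_i/\beta$ give
$$f(u^i)-f(u)\ge\frac r\beta\langle a',Pg_i\rangle-\big(3r\|a'\|+2Lr^2\big)\frac{\|g_i\|^2}{\beta^2}\ge\frac r\beta\langle a',Pg_i\rangle-3.5\,r\alpha\frac{\|g_i\|^2}{\beta^2}.$$
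Also $\sum_iw_i\|g_i\|^2\le2\alpha^2+2q\varepsilon^2\le0.041\alpha\beta$. A maximum is at least a weighted mean, so
$$\max_if(u^i)-f(u)\ge(0.47-0.15)\frac{r\alpha^2}{\beta}\ge1.5\cdot10^{-4}\,\frac{r\varepsilon}{q}.$$
Since $\zeta\le10^{-6}r\varepsilon/q$, the incumbent gains at least $r\varepsilon/k$ in this round. It starts at $f=0$, so it reaches $r\varepsilon/2$ within $k$ rounds. ∎

### A.3. Proof of Corollary 1

Condition on the past at the start of a period. Give the reliable learners weights $w_i=\bar\sigma^2/\sigma_i^2$ and the others weight zero. Then
$$\mathbb E\|\bar g-a\|^2\le\frac{\bar\sigma^2}B\le\frac{\varepsilon^2}{400},\qquad\mathbb E\sum_iw_i\|g_i-a\|^2\le\frac{q\varepsilon^2}{400}.$$
By Markov's inequality, Assumption 2 holds with probability at least $1/2$.

Let $\bar p$ be the probability that a uniformly random center has gradient norm above $\varepsilon$. Since $k\zeta\le\varepsilon^2/(1000L)$, summing Theorem 1 over the periods gives
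$$\Delta\ge\lceil250K\rceil\,\frac{\varepsilon^2}{L}\Big(\frac{\bar p}{40}-\frac1{1000}\Big).$$
Hence $\bar p\le40(1/250+1/1000)=1/5$. ∎

## Appendix B. Proof of Theorem 2

### B.1. A Preliminary Step

Put $\delta=\tau/(3AH)$, $G_0=4A^{3/2}H$ and $\rho=G_0/\beta$. Let $\Pi$ be the set of policies whose probabilities are all at least $\delta$. The following facts hold on $\Pi$.

- We have $-A\iota\le\psi\le0$, and hence $|Q^\pi_\tau|\le H$.
- We have $\|Q(s,\cdot)+\tau\nabla\psi\|\le G_0$ whenever $|Q|\le H$.
- The eigenvalues of $-\tau\nabla^2\psi$ lie in $[\tau,\tau/\delta^2]$.

In this appendix, $P$ subtracts the mean from a vector in $\mathbb R^A$.

**Lemma 2.** *All policies $\pi^i_t$ lie in $\Pi$, and $\|\pi^i_{t+1}(s)-\pi_t(s)\|\le\rho$ for all $s$.*

*Proof.* Assume $\pi_t\in\Pi$. The maximizer $p$ in (2) is interior, so
$$\beta(p-\pi_t(s))=P\big(Q^i_t(s,\cdot)+\tau\nabla\psi(p)\big).\tag{5}$$
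Suppose its smallest coordinate satisfies $p_a<\delta$. Then coordinate $a$ of the left side is negative. The largest coordinate of $p$ is at least $1/A$, so coordinate $a$ of the right side is at least
$$-2H+\frac\tau A\Big(\frac1\delta-A\Big)=H-\tau\ge0.$$
This is a contradiction. The bound on the step now follows from (5). ∎

For $\pi\in\Pi$, define $h_s(p)=\langle Q^\pi_\tau(s,\cdot),p\rangle+\tau\psi(p)$, so that $h_s(\pi(s))=V_\tau^\pi(s)$. Telescoping $V^\pi_\tau$ along trajectories, as in Kakade & Langford (2002), gives
$$F(\pi')-F(\pi)=H\sum_sd^{\pi'}(s)\big[h_s(\pi'(s))-h_s(\pi(s))\big]\qquad(\pi'\in\Pi),\tag{6}$$
$$J^*-F(\pi)=H\sum_sd^{\pi^*}(s)\big[\langle Q^\pi_\tau(s,\cdot),\pi^*(s)\rangle-h_s(\pi(s))\big].\tag{7}$$

**Lemma 3.** *Let $G(s,\cdot)=P\nabla h_s(\pi(s))$. Then $J^*-F(\pi)\le2\tau AH\iota+HD\|G\|_\pi^2/(2\tau)$.*

*Proof.* Let $p=(1-A\delta)\pi^*(s)+\delta\mathbf 1$. Then
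$$\langle Q^\pi_\tau(s,\cdot),\pi^*(s)\rangle\le h_s(p)+2A\delta H+\tau A\iota\le h_s(p)+2\tau A\iota .$$
Strong concavity gives $h_s(p)-h_s(\pi(s))\le\|G(s,\cdot)\|^2/(2\tau)$. Insert both bounds into (7) and apply Assumption 3. ∎

### B.2. Proof of Theorem 2

Take $\pi=\pi_t$ and $E^i=Q^i_t-Q^\pi_\tau$. By Lemma 2, $\pi^i_t$ and $\pi_t$ are within $2\rho$ of each other at every state. Applying (6) from each starting state gives $\|Q_\tau^{\pi^i_t}-Q_\tau^\pi\|_\infty\le2HG_0\rho$. For the weights that define $e_t$, it follows that
$$\Big\|\sum_iw_iE^i\Big\|_\pi\le e_t+2\sqrt AHG_0\rho\le e_t+\tau/D.\tag{8}$$

Let $\pi'=\pi^i_{t+1}$. By (5), $\beta(\pi'(s)-\pi(s))$ differs from $G(s,\cdot)+PE^i(s,\cdot)$ by a vector of norm at most $\tau\rho/\delta^2$. A second-order expansion of $h_s$ then gives
$$h_s(\pi'(s))-h_s(\pi(s))\ge\frac1\beta\big\langle G(s,\cdot),\,G(s,\cdot)+E^i(s,\cdot)\big\rangle-\frac{3\tau\rho^2}{2\delta^2}.$$
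The left side is at most $G_0\rho$ in absolute value. Coupling the two policies step by step gives $\|d^{\pi'}-d^\pi\|_1\le H\sqrt A\rho$. Thus (6) yields
$$F(\pi')-F(\pi)\ge\frac H\beta\langle G,G+E^i\rangle_\pi-H\rho^2\Big(\frac{3\tau}{2\delta^2}+H\sqrt AG_0\Big).$$
The subtracted term is at most $288A^5H^5/(\tau\beta^2)\le\kappa\tau AH$.

Average over $i$ with weights $w_i$. Using $\langle G,G+E\rangle_\pi\ge\frac12(\|G\|_\pi^2-\|E\|_\pi^2)$ and (8), we obtain
$$F(\pi_{t+1})-F(\pi_t)\ge\frac H{2\beta}\|G\|_\pi^2-\frac H\beta\Big(e_t^2+\frac{\tau^2}{D^2}\Big)-\kappa\tau AH-\zeta .$$
By Lemma 3, the first term is at least $\kappa(J^*-F(\pi_t)-2\tau AH\iota)$. Since $D\ge1$, $A\ge2$ and $\iota\ge1$, inequality (3) follows.

The last claim follows by iterating (3), using $J^*-F(\pi_0)\le H$ and $F\le J$. ∎

### B.3. An Example without the Barrier

Let $\gamma=0$. Take two states with probabilities $3/4$ and $1/4$. In each, two actions have rewards $1/6$ and $0$. One critic reports the action gaps $(3,-4)/6$ and another reports $(-1,6)/6$, so their mean is exact.

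Let both learners use the KL update $\pi^i_{t+1}\propto\pi_t\exp(Q^i/\beta)$ with $\beta\ge9$, starting from the uniform policy. Let the chief rank them by $J$.

Put $\eta=1/(6\beta)$ and let $S$ be the logistic function. After $t$ consecutive wins by the first learner, the logits are $(3\eta t,-4\eta t)$. The function $S'$ is even, decreases on $[0,\infty)$, and satisfies $|(\log S')'|\le1$. Hence the first learner's margin in the next round is at least
$$\tfrac16\big[3\eta e^{-3\eta}S'(3\eta t)-2.5\,\eta e^{6\eta}S'(4\eta t)\big]>0 .$$
It therefore wins forever, and the optimality gap tends to $1/24$.

## Appendix C. Proof of Theorem 3

### C.1. The Upper Bounds

One learner running stochastic gradient ascent obtains $\mathbb E\|\nabla J\|^2\le\varepsilon^2/4$ at a random iterate with $O(K+K\sigma^2/\varepsilon^2)$ gradients (Ghadimi & Lan, 2013). By Markov's inequality, this covers resetting, and also guidance when $R<3\cdot10^6K$.

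For larger $R$, apply Corollary 1 with $q=\min\{N,\lfloor R/(3\cdot10^6K)\rfloor\}$. It uses $\lceil250K\rceil\cdot10^4q\le R$ rounds and $O(K+K\sigma^2/(q\varepsilon^2))$ gradients per learner.

### C.2. The Hard Instance

Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,0.8]$ and $1$ on $[0.9,\infty)$. Put $D_0=1+2\sup\Psi'$ and $c_0=1/(400D_0)$.

A *chain* has hidden symbols $\theta\in\{1,\dots,M\}^\ell$ and variables $y=(y_1,\dots,y_\ell)$ with $y_k\in\mathbb R^M$. Set $z_0=1$ and
$$z_k=\frac{(y_k)_{\theta_k}}{\sqrt{1+\|y_k\|^2}},\qquad t_k=\Psi(z_{k-1})(1+z_k),\qquad F_\theta(y)=\sum_{k=1}^\ell t_k-\frac{c_0}2\|y\|^2 .$$
We have $|z_k|\le1$, $\|\nabla z_k\|\le1$ and $\|\nabla^2z_k\|\le6$. So the gradient and Hessian of each $t_k$ are bounded by an absolute constant $C_0$.

Each $t_k$ involves at most two adjacent blocks. Separating even and odd $k$ shows that $F_\theta$ is $L_0$-smooth with $L_0=2C_0+c_0$. Also $\sup F_\theta-F_\theta(0)\le2\ell$.

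**Lemma 4.** *If $z_\ell\le0.8$, then $\|\nabla F_\theta(y)\|\ge c_1:=c_0/2$.*

*Proof.* Let $k$ be the first index with $z_k<0.9$. Write $z=z_k$ and $s^2=1+\|y_k\|^2$. The gradient in block $k$ is $v=D'\nabla z_k-c_0y_k$ for some $D'\in[1,D_0]$. Direct computation gives
$$v_{\theta_k}=\frac{D'(1-z^2)}s-c_0zs,\qquad\langle v,y_k\rangle=\frac{D'z}{s^2}-c_0\|y_k\|^2 .$$
One of three cases applies.

- If $z\le-1/2$, then $v_{\theta_k}\ge c_0/2$.
- If $z>-1/2$ and $c_0s^2\le0.1$, then $v_{\theta_k}\ge(0.19-0.09)/s\ge c_0/2$.
- If $c_0s^2>0.1$, then $c_0\|y_k\|^2\ge0.09$ and $D'z/s^2\le1/40$. Thus $-\langle v,y_k\rangle\ge c_0\|y_k\|^2/2$. Since $\|y_k\|\ge1$, we get $\|v\|\ge c_0/2$. ∎

Define the *level* of $y$ by $k(y)=\max\{k:z_k>0.8\}$, and set $t_{\ell+1}=0$. Given a Bernoulli($p$) coin $\chi$, the oracle for one chain returns
$$\sum_{k\le k(y)}\nabla t_k+\frac\chi p\nabla t_{k(y)+1}-c_0y.\tag{9}$$
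The omitted terms have zero gradient at $y$. Hence (9) is unbiased, and its variance is at most $C_0^2(1-p)/p$.

Take $n$ chains with independent uniform symbols, and use independent coins for every chain, learner and step. Define
$$J(\phi)=\frac{\lambda^2L}{L_0n}\sum_{j=1}^nF_{\theta^j}\Big(\frac{\sqrt n\,\phi^j}\lambda\Big),$$
where
$$\lambda=\frac{2L_0\varepsilon}{c_1L},\qquad \ell=\Big\lfloor\frac{c_1^2K}{8L_0}\Big\rfloor,\qquad\frac1p=1+\frac{c_1^2\sigma^2}{4C_0^2\varepsilon^2}.$$
Choose $K_0$ so that $\ell\ge1$. Then $J$ satisfies Assumption 1, and the correspondingly scaled oracle has variance at most $\sigma^2$. Moreover,
$$\|\nabla J\|^2=\frac{4\varepsilon^2}{c_1^2}\cdot\frac1n\sum_j\|\nabla F_{\theta^j}\|^2 .$$
By Lemma 4, $\|\nabla J\|>\varepsilon$ whenever at least half of the chains have level below $\ell$.

### C.3. Progress under a Fixed Schedule

A *schedule* lists the times and decisions of the chief, including its final choice. The logarithm of the number of schedules is at most
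$$\Lambda=R\log(T+1)+(NR+1)\log(N+1).$$

Fix a schedule. Give each learner one counter for each chain, initially zero, and update the counters as follows.

- A query adds that chain's coin to the counter.
- A broadcast replaces each counter by the maximum of itself and the speaker's counter.
- A reset copies the counters along with the state.

The counters depend only on the schedule and the coins.

Regard the output as a last query, so that there are $W=NT+1$ queries. Order them by time and then by learner. A query *overshoots* a chain if its level in that chain exceeds its author's counter just before the query.

For an integer $v$ to be chosen, set $n=4Wv$ and $M=\lceil4e^2W\ell\rceil$.

**Lemma 5.** *With probability at least $1-We^{-v}$, fewer than $n/4$ chains are ever overshot.*

*Proof.* Condition on the coins and on the learners' randomness. Fix a query and a set $Z$ of $v$ chains. We bound the probability that this query is the first to overshoot each chain in $Z$.

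Consider a modified run. On the chains in $Z$, the oracle (9) replaces $k(y)$ by the largest $k\le\min\{\nu,\ell\}$ with $z_k>0.8$, where $\nu$ is the author's counter. Its answer then uses only the first $\nu+\chi$ symbols of that chain. By induction, a learner's state in the modified run depends on the chains in $Z$ only through the symbols up to its own counters.

The fixed query in the modified run is therefore independent of the later symbols in $Z$. In each block, at most one symbol can give $z_k>0.8$, because $2\cdot0.8^2>1$. So this query overshoots all chains in $Z$ with probability at most $(\ell/M)^v$.

If no earlier query overshoots a chain in $Z$, the real and modified runs agree up to the fixed query. Hence the probability that it is the first to overshoot at least $v$ chains is at most
$$\binom nv\Big(\frac\ell M\Big)^v\le\Big(\frac{4eW\ell}M\Big)^v\le e^{-v}.$$
A union bound over the $W$ queries finishes the proof, since $Wv=n/4$. ∎

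**Lemma 6.** *Let $\nu$ be the output learner's final counter for one chain. Always $\nu\le T$ and $\Pr(\nu\ge\ell)\le NTp/\ell$. Furthermore,*
$$\Pr(\nu\ge\ell)\le\frac{Tp}\ell\ \ \text{for resetting},\qquad\Pr(\nu\ge\ell)\le\Big(\frac{e^2Tp\,(R+2\ell)}{\ell^2}\Big)^\ell\ \ \text{for guidance}.$$

*Proof.* Call a coin equal to one a hit. The largest counter grows by at most one per step and never exceeds the total number of hits. This proves the first two claims.

Under resetting, the output has exactly one ancestor at each step. So $\nu$ is Binomial$(T,p)$, and Markov's inequality applies.

Under guidance, treat the final choice as one more broadcast. For any subset of the broadcasts, credit each member with its speaker's coins since the preceding member, or since the start if there is none. At most $T$ coins are credited in total.

Unrolling the maxima shows that $\nu$ equals the number of credited hits for some subset. Suppose $\nu\ge\ell$. Delete the members credited with no hit, which can only lengthen the remaining intervals. If more than $\ell$ members remain, keep the first $\ell$. We obtain a subset of size at most $\ell$ with at least $\ell$ credited hits.

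There are at most $\binom{R+1+\ell}\ell\le(e(R+2\ell)/\ell)^\ell$ subsets of this size. Each has at least $\ell$ credited hits with probability at most $\binom T\ell p^\ell\le(eTp/\ell)^\ell$. ∎

### C.4. The Lower Bounds

Suppose that Lemma 6 gives $\Pr(\nu\ge\ell)\le1/8$ for every schedule. For a fixed schedule, the counters of different chains are independent. By Hoeffding's inequality, more than $n/4$ of the output's counters reach $\ell$ with probability at most $e^{-n/32}\le e^{-v/8}$.

Outside this event and the failure event of Lemma 5, the output has level below $\ell$ in at least half of the chains. A fixed schedule therefore succeeds with probability at most $(W+1)e^{-v/8}$.

Whatever the chief knows, the actual run coincides with the run under one of the fixed schedules. Take $v=\lceil8(\Lambda+\log(2W+2))\rceil$. A union bound over schedules shows that the success probability is at most $1/2$, averaged over the symbols. It is therefore at most $1/2$ for some fixed symbols. The dimension $n\ell M$ is polynomial in $N,R,T,K$.

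By Lemma 6, success with probability $3/4$ thus requires
$$T\ge\max\Big\{\ell,\ \frac\ell{8p}\Big\}\quad\text{for resetting},$$
$$T\ge\max\Big\{\ell,\ \frac\ell{8pN},\ \frac\ell{8e^2p\,(2+R/\ell)}\Big\}\quad\text{for guidance}.$$
Since $\ell=\Theta(K)$ and $1/p=\Theta(1+\sigma^2/\varepsilon^2)$, these are the claimed bounds. ∎
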